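\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}

\begin{document}

\title{Optimal high-precision certification of full-rank states\\ against history-dependent sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spot checking certifies a quantum source without independence assumptions by averaging single-shot estimators over randomly tested rounds. For independent copies, such linear protocols can be far from optimal. Here, we prove that the gap closes at high precision once the source can react to past settings and outcomes. Fix a full-rank target, a finite informationally complete list of single-copy measurements, and any family of observables. When the number of tests exceeds an explicit threshold, one fixed randomized measurement with a linear estimator attains the smallest certifiable error, up to a universal constant. The comparison includes all adaptive protocols and all decision rules. In the limit of many, sparse tests and small failure probability, we obtain sharp constants: nonlinear data analysis gains nothing, and adaptivity saves at most a factor of four in tests. Pauli measurements show that four is best possible. The sharp constants follow from a reflection principle. A feedback source can reproduce the honest data distribution exactly while placing its true average state, up to a small error, at the mirror image of the target through the linear estimate.
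\end{abstract}

\maketitle

\section{Introduction}

A certificate for a quantum source is paid for in destroyed systems. For independent and identically distributed (i.i.d.) preparations, the cheapest certificates use nonlinear statistics. The maximally mixed state in dimension $d$ can be certified in trace distance with $\Theta(d^{3/2}/\epsilon^2)$ single-copy measurements by counting collisions~\cite{bcl,chll}, whereas linear reconstruction takes order $d^3/\epsilon^2$.

Navarro and Zambrano~\cite{nz} developed a framework that needs no independence. Each state may depend on the whole experimental history, rounds are tested at random with a fixed randomized measurement, and martingale bounds on averages of single-shot estimators certify the untested systems. They proposed letting the testing probability and the measurements respond to earlier data as a way to improve it. This leaves a basic question: how much can any protocol gain over this simple one?

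We answer the question at high precision, for every full-rank target and every family of observables that a given finite list of measurements can estimate, in the sense of Section~\ref{sec:model}. Let $r(\delta)$ be the smallest radius, over random choices of setting, that contains the Gaussian limit of the linear estimator's noise with probability $1-\delta$. With $K$ tests and failure probability $\delta\le1/10$, the optimal certified error is
\begin{equation}
\epsilon=\Theta\big(r(3\delta)/\sqrt K\big),
\end{equation}
with universal constants, once $K\ge Cv\ln(d/\delta)$. Here $v$ is the matrix variance of the linear estimator, defined in Eq.~\eqref{eq:v}. A linear protocol attains this error. For many, sparse tests, it attains $2r(\delta)/\sqrt K$ to leading order. No rule for analyzing data from a fixed randomized measurement goes below $2r(2\delta)/\sqrt K$, and no adaptive protocol goes below $r(2\delta)/\sqrt K$. The factor of two between these limits is approached in a natural example.

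Earlier work beyond the i.i.d.\ setting includes de Finetti reductions~\cite{fkmo}, martingale analyses of tomography and classical shadows~\cite{z1,z2}, and asymptotically tight spot checking of one prespecified quantity~\cite{zsk}. For independent but nonidentical samples, one sample per round makes classical identity testing as costly as learning~\cite{gpsv}, while collective quantum certification keeps its i.i.d.\ cost~\cite{dfmo}. For i.i.d.\ \emph{estimation}, optimality in terms of Fisher information is the subject of the H\'ajek--Le Cam theory~\cite{vdv}, and of recent instance-optimal bounds for high-precision shadow tomography~\cite{cgz}. Those bounds do not determine the cost of the present task, because a certification protocol has to accept only one known state.

Our lower bounds use sources that hold a random secret and subtract, in every round, whatever the data have revealed about it. This idea comes from Kyle's model of insider trading~\cite{kyle,back}. Amplifying the unrevealed part exponentially, as in Schalkwijk--Kailath feedback coding~\cite{sk}, produces a reflection: the data are distributed exactly as for the honest source, but the accumulated shot noise has approximately the opposite sign.

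Section~\ref{sec:model} defines the model and the estimator, and Section~\ref{sec:bounds} proves the confidence bounds. Section~\ref{sec:sources} constructs the undetectable sources. Section~\ref{sec:optimal} derives the optimality theorems, Section~\ref{sec:pauli} applies them to Pauli measurements, and Section~\ref{sec:end} concludes.

\section{Source model and linear estimator}\label{sec:model}

We use the source model of Ref.~\cite{nz}. In round $t=1,\dots,N$ the source emits a state $\rho_t$ on $\mathbb C^d$, with $d\ge2$. The state is determined by the history $\mathcal F_{t-1}$, which contains all earlier test decisions, settings and outcomes, as well as the source's hidden variables. The experimenter has finitely many settings $b$, each a POVM $\{E_{y|b}\}_y$ with finitely many nonzero effects.

A \emph{protocol} decides in each round whether to test the system ($c_t=1$), and with which setting, or to pass it on for use ($c_t=0$). These decisions may depend on earlier data and on private randomness. The protocol makes at most $K\le N/2$ tests and finally accepts or rejects. Its \emph{record} consists of its decisions, settings, outcomes and private randomness. We write $S_T$ and $S_U$ for the sets of test and use rounds, and
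\begin{equation}
\bar\rho_U=\frac1{|S_U|}\sum_{t\in S_U}\rho_t,\qquad
\bar\rho=\frac1N\sum_{t=1}^N\rho_t .
\end{equation}

Fix a target $\sigma>0$. The \emph{honest source} emits $\sigma$ in every round. A bounded family $\mathcal O$ of observables, possibly infinite, defines a seminorm on traceless Hermitian operators,
\begin{equation}
\|\theta\|=\sup_{O\in\mathcal O}|\tr(O\theta)|,
\end{equation}
which we assume is not identically zero. Every seminorm arises in this way, including the trace norm. A protocol is an \emph{$(\epsilon,\delta)$-certificate} if it accepts the honest source with probability at least $1-\delta$ and, for every source,
\begin{equation}
\Pr\big(\text{accept and }\|\bar\rho_U-\sigma\|>\epsilon\big)\le\delta .
\end{equation}

The score of an effect $E$ is $\ell_E(\theta)=\tr(E\theta)/\tr(E\sigma)$. Setting $b$ has Fisher information
\begin{equation}
J_b(\theta,\theta')=\sum_y\tr(E_{y|b}\sigma)\,\ell_{E_{y|b}}(\theta)\,\ell_{E_{y|b}}(\theta').
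\end{equation}
Choose a linear projection $\Pi$ on the traceless Hermitian operators, with range $\Theta$ of dimension $n$, such that
\begin{equation}\label{eq:Pi}
\|\theta\|=\|\Pi\theta\|,\qquad J_b(\Theta,\ker\Pi)=0\quad\text{for all }b .
\end{equation}
A \emph{design} is a distribution $\pi$ on settings for which $J_\pi=\sum_b\pi_bJ_b$ is positive definite on $\Theta$. We assume throughout that a design exists. For informationally complete settings one can always take $\Pi$ to be the identity. A smaller $\Pi$, when available, lowers the threshold in our results.

Let $G_\pi$ be the centered Gaussian vector in $\Theta$ with covariance $J_\pi^{-1}$. Define $r_\pi(\delta)$ and $r(\delta)$ by
\begin{equation}
\Pr\big(\|G_\pi\|>r_\pi(\delta)\big)=\delta,\qquad r(\delta)=\inf_\pi r_\pi(\delta).
\end{equation}
Write $|\theta|_\sigma=\|\sigma^{-1/2}\theta\sigma^{-1/2}\|_\infty$ and
\begin{equation}\label{eq:v}
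v_\pi=\big\|\E\,(\sigma^{-1/2}G_\pi\sigma^{-1/2})^2\big\|_\infty .
\end{equation}
We fix any reference design $\pi_0$ and put $v=v_{\pi_0}$.

The \emph{coordinates of $\pi$} identify $\Theta$ with $\mathbb R^n$ through a $J_\pi$-orthonormal basis $e_1,\dots,e_n$, and $|\cdot|$ is the Euclidean norm. Then $G_\pi$ is standard Gaussian, and $v_\pi=\|\sum_iA_i^2\|_\infty$ with $A_i=\sigma^{-1/2}e_i\sigma^{-1/2}$. The score is the vector with entries $\tr(\tau_EA_i)$, where $\tau_E=\sigma^{1/2}E\sigma^{1/2}/\tr(E\sigma)$ is a state. Every state $\tau$ satisfies $\sum_i[\tr(\tau A_i)]^2\le v_\pi$, so
\begin{equation}\label{eq:size}
|\ell_E|^2\le v_\pi,\qquad
|\ell_E\cdot\theta|\le|\theta|_\sigma\le\sqrt{v_\pi}\,|\theta| .
\end{equation}
If $|\theta|_\sigma\le1$, then $\sigma+\theta$ is a state.

Under $\sigma$, the score of each setting has mean zero. With the setting drawn from $\pi$, its covariance is $\id$, and in particular $1\le n\le v_\pi$. Under any state $\rho$, the identity $\tr(E\rho)=\tr(E\sigma)[1+\ell_E(\rho-\sigma)]$ and Eq.~\eqref{eq:Pi} give
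\begin{equation}\label{eq:unbiased}
\E_\rho[\ell]=\Pi(\rho-\sigma).
\end{equation}
The score is therefore an unbiased single-shot estimator. It is the classical shadow built from the dual frame that is optimal at $\sigma$~\cite{hkp,frames}.

Let $\ell_t$ be the score observed in round $t$, with $\ell_t=0$ on use rounds. In a \emph{fixed-design experiment}, each round is tested independently with probability $p$, with a setting drawn from $\pi$. We put $q=1-p$, $\bar K=pN$, and
\begin{equation}
\hat\theta=\frac1{\bar K}\sum_{t=1}^N\ell_t .
\end{equation}

\section{Confidence bounds}\label{sec:bounds}

We rely on the following known inequalities. The letter $C$ denotes universal constants, and $\gamma_H$ is the centered Gaussian measure with covariance $H^{-1}$.

\emph{(F1) Matrix concentration~\cite{tropp1,tropp2}.} Let $0\le X_t\le w\id$ be adapted $n\times n$ matrices with conditional means $\bar X_t$, and let $0<\eta\le1$. Each of
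\begin{align}
\textstyle\sum X_t&\le\textstyle(1+\eta)\sum\bar X_t+\frac w\eta\ln\frac n\beta\,\id,\\
\textstyle\sum X_t&\ge\textstyle(1-\eta)\sum\bar X_t-\frac w\eta\ln\frac n\beta\,\id
\end{align}
holds for all partial sums with probability at least $1-\beta$. This is Ville's inequality for Tropp's supermartingale $\tr\exp[u\sum X_t/w-(e^u-1)\sum\bar X_t/w]$ at $u=\pm\eta$. For Gaussian series, $\Pr(|G_\pi|_\sigma>u)\le2d\,e^{-u^2/(2v_\pi)}$.

\emph{(F2) Brascamp--Lieb~\cite{bl}.} Let $\mu\propto e^{-V}$ on a convex set, with $V-\kappa|x|^2/2$ convex. Then $\operatorname{Var}_\mu f\le\kappa^{-1}\E_\mu|\nabla f|^2$ for Lipschitz $f$. In particular, $\operatorname{Cov}(\mu)\le\id/\kappa$.

\emph{(F3) Anderson and Royen~\cite{anderson,royen}.} For closed symmetric convex sets, $\gamma_H(\mathcal C)$ is nondecreasing in $H$, and $\gamma_H(\mathcal C\cap\mathcal C')\ge\gamma_H(\mathcal C)\gamma_H(\mathcal C')$.

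\emph{(F4) Talagrand's comparison~\cite[Sec.~8.6]{vershynin}.} In the coordinates of $\pi$, let $s_\pi=\max_{|x|=1}\|x\|$. Suppose that $\Pr(|e\cdot Z|>u)\le2e^{-u^2/2}$ for all unit vectors $e$ and all $u>0$. Then $\|Z\|\le C[\E\|G_\pi\|+s_\pi\sqrt{\ln(2/\beta)}]$ with probability at least $1-\beta$.

\emph{(F5) Gaussian quantiles~\cite{lt}.} Let $z(\delta)$ be the upper $\delta$-quantile of a standard normal variable. Projection onto one direction gives $r_\pi(\delta)\ge s_\pi z(\delta/2)$. Gaussian isoperimetry gives $\E\|G_\pi\|\le r_\pi(1/2)+s_\pi$, and $r_\pi(\delta)\le r_\pi(\delta')+s_\pi[z(\delta)-z(\delta')]$ for $\delta<\delta'$. Hence
\begin{equation}\label{eq:quantile}
\E\|G_\pi\|+s_\pi\sqrt{\ln(8/\delta)}\le Cr_\pi(3\delta)
\end{equation}
for $\delta\le1/10$, and
\begin{equation}\label{eq:ratio}
1\le\frac{r_\pi(\delta)}{r_\pi(\delta')}\le1+\frac{z(\delta)-z(\delta')}{z(\delta'/2)} .
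\end{equation}
The last bound passes to $r$. It shows that $r$ is continuous and that $r(\delta)/r(2\delta)=1+O(1/\ln(1/\delta))$ as $\delta\to0$, uniformly over all problems.

The \emph{linear protocol} has parameters $\pi,p,\eta,h$:
\begin{enumerate}
\item \emph{Data collection.} Run the fixed-design experiment. Reject if more than $K$ tests are called for.
\item \emph{Second moments.} Reject if $\|\bar K^{-1}\sum_t\ell_t\ell_t^{\mathsf T}-\id\|_\infty>\eta$.
\item \emph{Certification.} Accept if $\|\hat\theta\|\le h$, and reject otherwise.
\end{enumerate}
Apart from the test count, it uses only averages of single-shot estimators.

\begin{theorem}[Linear certification]\label{thm:linear}
Fix a design $\pi$.

(a) If $\delta\le1/10$ and $N/2\ge K\ge Cv_\pi\ln(d/\delta)$, then a linear protocol is a $(Cr_\pi(3\delta)/\sqrt K,\delta)$-certificate.

(b) Fix $\delta<1/2$ and $R>r_\pi(\delta)$, and let $K\to\infty$ and $N/K\to\infty$. Then a linear protocol is eventually a $(2R/\sqrt K,\delta)$-certificate.
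\end{theorem}

\begin{proof}
For the analysis, continue the experiment after any early rejection. Put $\theta_t=\Pi(\rho_t-\sigma)$ and use the martingale differences of Ref.~\cite{nz},
\begin{equation}
Z_t=\ell_t-\frac pq(1-c_t)\theta_t,\qquad M=\sum_tZ_t .
\end{equation}
They are centered by Eq.~\eqref{eq:unbiased}, and
\begin{equation}\label{eq:decomp}
\Pi(\bar\rho_U-\sigma)=\frac{qN}{|S_U|}\Big(\hat\theta-\frac M{\bar K}\Big).
\end{equation}
For $p\le1/2$ we have $|Z_t|^2\le v_\pi$. Let $Q_t$ and $W_t$ be the conditional means of $\ell_t\ell_t^{\mathsf T}$ and $Z_tZ_t^{\mathsf T}$. Then $W_t=Q_t+(p^2/q)\theta_t\theta_t^{\mathsf T}$ and $p\,\theta_t\theta_t^{\mathsf T}\le Q_t$, so
\begin{equation}\label{eq:QW}
Q_t\le W_t\le Q_t/q .
\end{equation}

(a) Take $\bar K=K/2$ and $\eta=1/2$. By the Chernoff bound and (F1), the honest source passes steps 1 and 2 with probability at least $1-\delta/2$.

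For any source, apply (F1) to $\ell_t\ell_t^{\mathsf T}$ and to $Z_tZ_t^{\mathsf T}$, and use Eq.~\eqref{eq:QW}. Except with probability $\delta/4$, passing step 2 then implies the event
\begin{equation}
\mathcal E=\Big\{\sum_t(Z_tZ_t^{\mathsf T}+W_t)\le C_1\bar K\id\Big\},
\end{equation}
with $C_1$ universal. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$,
\begin{equation}
\E\exp\Big[u\cdot M-\tfrac12u^{\mathsf T}\sum_t(Z_tZ_t^{\mathsf T}+W_t)u\Big]\le1
\end{equation}
for every vector $u$, as in Ref.~\cite{delyon}. Thus $M1_{\mathcal E}/\sqrt{C_1\bar K}$ satisfies the hypothesis of (F4). By Eq.~\eqref{eq:quantile}, for $h=Cr_\pi(3\delta)/\sqrt K$ we have $\|M\|1_{\mathcal E}\le h\bar K$ except with probability $\delta/4$.

For the honest source $\hat\theta=M/\bar K$, so it is accepted with probability at least $1-\delta$. For any source, except with probability $\delta/2$, acceptance and Eq.~\eqref{eq:decomp} imply $\|\bar\rho_U-\sigma\|\le4h$.

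(b) Take $\bar K=K-K^{2/3}$, $\eta=K^{-1/4}$, and $h=R'/\sqrt{\bar K}$ with $r_\pi(\delta)<R'<R$. The honest source passes steps 1 and 2 with probability tending to one. By the central limit theorem, it fails step 3 with probability tending to $\Pr(\|G_\pi\|>R')<\delta$.

Now take any sequence of sources. By (F1) and Eq.~\eqref{eq:QW}, there is a deterministic $\eta'\to0$ such that, except with vanishing probability, passing step 2 implies $\|\bar K^{-1}\sum_tW_t-\id\|_\infty\le\eta'$. Stop the martingale just before its predictable covariance would violate the bound $(1+\eta')\bar K\id$. Then append small conditionally Gaussian increments that bring the total to exactly this value.

Divided by $\sqrt{\bar K}$, the completed martingale converges in law to $G_\pi$, by the martingale central limit theorem~\cite{hh}. On the event just described no stopping occurs, and the appended covariance is at most $2\eta'\bar K\id$. Therefore
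\begin{equation}
\limsup\Pr(\text{accept},\ \|M\|>h\bar K)\le\Pr(\|G_\pi\|\ge R')<\delta .
\end{equation}
Since $qN/|S_U|\le1+o(1)$ on acceptance, Eq.~\eqref{eq:decomp} completes the proof.
\end{proof}

\section{Undetectable sources}\label{sec:sources}

Both lower bounds use the same construction, which needs only classical memory. Choose a compact convex set $D\subset\Theta$, a distribution $\mu_1$ on $D$, and gains $g_t>0$ such that $g_t|x-x'|_\sigma<1$ for all $x,x'\in D$. The source draws a secret $x\sim\mu_1$. In round $t$ it computes the mean $m_t$ of its current distribution $\mu_t$ and emits
\begin{equation}\label{eq:source}
\rho_t=\sigma+g_t(x-m_t).
\end{equation}
After the round it sets
\begin{equation}\label{eq:update}
\mu_{t+1}(dx)=[1+g_t\,\ell_t\cdot(x-m_t)]\,\mu_t(dx).
\end{equation}
Let $\Sigma_t$ be the covariance of $\mu_t$.

\begin{lemma}\label{lem:invisible}
For every protocol, the record has exactly the same law as under the honest source. Given the record before round $t$, the secret has law $\mu_t$. Moreover,
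\begin{equation}\label{eq:filter}
m_{t+1}=m_t+g_t\Sigma_t\ell_t .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the protocol's private randomness and argue by induction. The decision in round $t$ is a function of the record, so it does not change the conditional law of $x$. Given $x$, an effect $E$ occurs with probability $\tr(E\sigma)[1+g_t\ell_E\cdot(x-m_t)]$. Its average over $\mu_t$ is $\tr(E\sigma)$, the honest value. Bayes' rule gives Eq.~\eqref{eq:update}, and taking the mean gives Eq.~\eqref{eq:filter}.
\end{proof}

\subsection{Hiding the noise}

With constant gain, the source leaves a Gaussian amount of uncertainty that no protocol can remove.

\begin{theorem}[Hidden noise]\label{thm:hidden}
For $0<\eta\le1/2$ and $0<\beta<1$, put
\begin{equation}
\kappa=\frac{32v}{\eta^2}\ln\frac{8d}\beta,\qquad
K'=\frac{1+\eta}{(1-\eta)^2}K+2\kappa .
\end{equation}
There is one source with the following properties. Every protocol sees the honest record law. For every protocol with at most $K$ tests, every unit-trace Hermitian estimate $\hat\rho$ computed from its record, and every $\epsilon>0$,
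\begin{equation}\label{eq:hidden}
\Pr(\|\bar\rho_U-\hat\rho\|\le\epsilon)\le\sup_\pi\Pr\big(\|G_\pi\|\le\epsilon\sqrt{K'}\big)+\beta .
\end{equation}
\end{theorem}

\begin{proof}
Use the coordinates of $\pi_0$. Take $g_t=1$ and $D=\{|x|_\sigma\le\eta/2\}$, and let $\mu_1$ be $\gamma_{\kappa\id}$ conditioned on $D$. Then $\bar\rho_U-\sigma$ equals $x$ minus a function of the record. Hence the event in Eq.~\eqref{eq:hidden} has the form $x\in a+\mathcal C$, where $\mathcal C=\{\|x\|\le\epsilon\}$ and $a$ depends only on the record. We bound its probability under the final posterior $\mu=\mu_{N+1}$.

Extend $-\ln(1+u)$ from $[-\eta,\eta]$ to a convex function $\psi$ on $\mathbb R$ by its tangent lines, so that $0\le\psi''\le(1-\eta)^{-2}$. Define a probability measure on $\mathbb R^n$ by
\begin{equation}
\tilde\mu\propto e^{-V},\quad V(x)=\frac\kappa2|x|^2+\sum_t\psi\big(\ell_t\cdot(x-m_t)\big).
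\end{equation}
By Eq.~\eqref{eq:size}, $\mu$ is $\tilde\mu$ conditioned on $D$. It follows that
\begin{equation}\label{eq:split}
\mu(a+\mathcal C)\le\tilde\mu(a+\mathcal C)+\tilde\mu(D^c).
\end{equation}

We first bound $\tilde\mu(D^c)$. Put $\tau=\mu(|x|_\sigma>\eta/4)$. Let $f$ equal $1$ for $|x|_\sigma\le\eta/4$, vanish outside $D$, and be affine in $|x|_\sigma$ in between. Then $|\nabla f|\le4\sqrt v/\eta$, and (F2) gives
\begin{equation}
\tilde\mu(D)(1-\tau)\,\tilde\mu(D^c)\le\operatorname{Var}_{\tilde\mu}f\le\frac{16v}{\eta^2\kappa}\,\tilde\mu(D)\,\tau .
\end{equation}
Thus $(1-\tau)\tilde\mu(D^c)\le\tau$, and so $\tilde\mu(D^c)\le2\tau$. The mean of $\tau$ over records is $\mu_1(|x|_\sigma>\eta/4)$. Conditioning on $D$ only lowers this tail, so (F1) bounds it by $2d\,e^{-\kappa\eta^2/(32v)}=\beta/4$. Therefore $\E\,\tilde\mu(D^c)\le\beta/2$.

For the other term in Eq.~\eqref{eq:split}, let
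\begin{equation}
H=\kappa\id+(1-\eta)^{-2}\sum_t\ell_t\ell_t^{\mathsf T}.
\end{equation}
The function $x^{\mathsf T}Hx/2-V(x)$ is convex. Hence, under $\tilde\mu$, the density of $x-a$ relative to $\gamma_H$ is log-convex, and so convex. Its even part $\varphi$ has symmetric convex sublevel sets and has mean one under $\gamma_H$. By (F3),
\begin{align}
\tilde\mu(a+\mathcal C)&=\int_0^\infty\gamma_H(\mathcal C\cap\{\varphi>u\})\,du\nonumber\\
&\le\gamma_H(\mathcal C)\int_0^\infty\gamma_H(\varphi>u)\,du=\gamma_H(\mathcal C).
\end{align}
This step is a case of Harg\'e's inequality~\cite{harge}.

Finally, the record has the honest law. Given the setting $b_t$ of a test round, $\ell_t\ell_t^{\mathsf T}$ therefore has conditional mean $J_{b_t}$. Apply (F1), and note that $(1-\eta)^{-2}(v/\eta)\ln(2n/\beta)\le\kappa$ because $n\le d^2$. Except with probability $\beta/2$,
\begin{equation}
H\le2\kappa J_{\pi_0}+\frac{1+\eta}{(1-\eta)^2}\sum_{t\in S_T}J_{b_t}\le K'J_\pi
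\end{equation}
for some design $\pi$ that depends on the record. In that case (F3) gives $\gamma_H(\mathcal C)\le\Pr(\|G_\pi\|\le\epsilon\sqrt{K'})$. Averaging Eq.~\eqref{eq:split} over records proves the claim.
\end{proof}

\subsection{Reflecting the noise}

For the honest source, the linear estimate $\sigma+\hat\theta$ misses the true average by $\hat\theta$. The next source produces the same data, but its true average is close to $\sigma+2\hat\theta$. The same estimate then misses by approximately $-\hat\theta$.

\begin{theorem}[Reflection]\label{thm:mirror}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Consider a fixed-design experiment with $0<p\le1$ and $\bar K\ge C_\eta v_\pi\ln d$. There is a source that produces exactly the honest record law, has $\rho_t-\sigma\in\Theta$ and $|\rho_t-\sigma|_\sigma\le\eta$ in every round, and satisfies
\begin{equation}\label{eq:mirror}
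\E[\Delta\Delta^{\mathsf T}]\le\frac\eta{\bar K}\,\id,\qquad\Delta=\bar\rho-\sigma-2\hat\theta ,
\end{equation}
in the coordinates of $\pi$. If $p\le1/2$, the same bound holds with $\bar\rho-\sigma$ replaced by $(qN)^{-1}\sum_{t\in S_U}(\rho_t-\sigma)$.
\end{theorem}

\begin{proof}
We choose $\lambda$ large, then $\xi\le\eta$ small, then $C_\eta$ large, all depending only on $\eta$. The notation $O_\lambda$ hides constants that depend only on $\lambda$. We may assume $1/N\le\xi$, since $N\ge\bar K$. Take
\begin{equation}
g_t=e^{\lambda t/N},\quad\kappa=\frac{\bar K}{2\lambda},\quad D=\{|x|_\sigma\le\xi e^{-\lambda}/2\},
\end{equation}
and let $\mu_1$ be $\gamma_{\kappa\id}$ conditioned on $D$. Then $|\rho_t-\sigma|_\sigma\le\xi$. By Lemma~\ref{lem:invisible}, given the earlier record, $\ell_t$ has mean zero and covariance $p\id$.

We first show that $\Sigma_t$ is close to $a_t\id$, where
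\begin{equation}
a_t=\Big(\kappa+p\sum_{u<t}g_u^2\Big)^{-1}=\frac{1+O_\lambda(\xi)}{\kappa g_t^2}.
\end{equation}
On $D$, the Hessian of the negative log-density of $\mu_t$ is at least
\begin{equation}
\kappa\id+(1+\xi)^{-2}\sum_{u<t}g_u^2\ell_u\ell_u^{\mathsf T}.
\end{equation}
For large $C_\eta$ we have $(e^{2\lambda}v_\pi/\xi)\ln(n/\xi)\le\xi\kappa$. By (F1), the Hessian is then at least $[1-O(\xi)]a_t^{-1}\id$ for all $t$, except with probability $\xi$. It is always at least $\kappa\id$. Hence (F2) gives
\begin{equation}\label{eq:upper}
\E\Sigma_t\le[1+O_\lambda(\xi)]a_t\id,\quad
\E\Sigma_t^2\le[1+O_\lambda(\xi)]a_t^2\id .
\end{equation}

For the reverse bound, (F1) gives $\gamma_{\kappa\id}(D^c)\le\xi^2/3$ when $C_\eta$ is large. Cauchy--Schwarz and the Gaussian fourth moment then give $\Sigma_1\ge(1-\xi)a_1\id$. The law of total variance and Eq.~\eqref{eq:filter} give
\begin{equation}
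\E\Sigma_{t+1}=\E\Sigma_t-pg_t^2\,\E\Sigma_t^2,
\end{equation}
whereas $a_{t+1}=a_t-pg_t^2a_ta_{t+1}$, with $a_t/a_{t+1}=1+O_\lambda(\xi)$. Summing and using Eq.~\eqref{eq:upper}, we obtain
\begin{align}
\E\Sigma_t&\ge\big\{(1-\xi)a_1-[1+O_\lambda(\xi)](a_1-a_t)\big\}\id\nonumber\\
&\ge[1-O_\lambda(\xi)]a_t\id .
\end{align}
Expanding the square now yields
\begin{equation}\label{eq:close}
\E(\Sigma_t-a_t\id)^2\le O_\lambda(\xi)\,a_t^2\id .
\end{equation}

Put $\Gamma_t=\sum_{u\le t}g_u$. By Eq.~\eqref{eq:filter}, $x-m_u=x-m_{N+1}+\sum_{t\ge u}g_t\Sigma_t\ell_t$. Inserting this in Eq.~\eqref{eq:source} gives the exact identity
\begin{equation}\label{eq:identity}
\Delta=\frac{\Gamma_N}N(x-m_{N+1})+\frac1{\bar K}\sum_t(p\Gamma_tg_t\Sigma_t-2\id)\ell_t .
\end{equation}
The terms of the sum are martingale differences, and the first term is centered given the whole record. All cross moments therefore vanish:
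\begin{equation}
\E[\Delta\Delta^{\mathsf T}]=\frac{\Gamma_N^2}{N^2}\E\Sigma_{N+1}+\frac p{\bar K^2}\sum_t\E(p\Gamma_tg_t\Sigma_t-2\id)^2 .
\end{equation}
Summing the geometric series gives $\Gamma_t/N=(g_t-1)/\lambda+O_\lambda(\xi)$, so
\begin{equation}
p\Gamma_tg_ta_t=2-2/g_t+O_\lambda(\xi).
\end{equation}
By Eq.~\eqref{eq:upper}, the first contribution is at most $[2/\lambda+O_\lambda(\xi)]\id/\bar K$. By Eq.~\eqref{eq:close}, the $t$th expectation in the sum is at most $[8g_t^{-2}+O_\lambda(\xi)]\id$. Since $N^{-1}\sum_tg_t^{-2}\le1/(2\lambda)$, we conclude that
\begin{equation}
\E[\Delta\Delta^{\mathsf T}]\le\big[6/\lambda+O_\lambda(\xi)\big]\id/\bar K .
\end{equation}
This proves Eq.~\eqref{eq:mirror}.

The use-round sum differs from $\bar\rho-\sigma$ by $(qN)^{-1}\sum_t(c_t-p)(\rho_t-\sigma)$. This is a martingale with covariance at most $[pe^{2\lambda}/(qN\kappa)]\id$, which is $O_\lambda(\xi)\id/\bar K$ for $p\le1/2$. The last claim follows.
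\end{proof}

Reflection also shows that any departure from the linear estimate, such as shrinkage toward the target, adds to the worst-case error.

\begin{corollary}[No gain from shrinkage]
In the setting of Theorem~\ref{thm:mirror}, suppose that $\|\cdot\|$ comes from a quadratic form, and put $e^2=\E\|G_\pi\|^2/\bar K$. Among sources with $|\rho_t-\sigma|_\sigma\le\eta$, the estimate $\sigma+\hat\theta$ of $\bar\rho$ has root-mean-square error at most $\sqrt{1+\eta}\,e$. Every unit-trace Hermitian estimate $\hat\rho$ has worst-case root-mean-square error at least
\begin{equation}
\sqrt{e^2+\E_\sigma\|\hat\rho-\sigma-\hat\theta\|^2}-\sqrt\eta\,e .
\end{equation}
\end{corollary}

\begin{proof}
The upper bound follows from orthogonality of martingale differences and $\rho_t\le(1+\eta)\sigma$. For the lower bound, the parallelogram law says that the average of $\|\hat\rho-\sigma\|^2$ and $\|\hat\rho-\sigma-2\hat\theta\|^2$ is $\|\hat\theta\|^2+\|\hat\rho-\sigma-\hat\theta\|^2$. The first quantity is the squared error for the honest source. The second is that for the reflecting source, up to the residual $\Delta$, and $\E\|\Delta\|^2\le\eta e^2$. Both sources have the same record law.
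\end{proof}

\section{Optimal certification}\label{sec:optimal}

Suppose that a source produces the honest record law. An $(\epsilon,\delta)$-certificate accepts it with probability at least $1-\delta$, and soundness then forces
\begin{equation}\label{eq:necessary}
\Pr(\|\bar\rho_U-\sigma\|\le\epsilon)\ge1-2\delta .
\end{equation}
Applying this to our two sources gives the main results. Recall the standing assumptions: $\sigma>0$, Eq.~\eqref{eq:Pi} holds, and a design exists.

\begin{theorem}[Optimality of linear certification]\label{thm:main}
There is a universal constant $C$ such that the following holds for $\delta\le1/10$ and $N/2\ge K\ge Cv\ln(d/\delta)$. Every $(\epsilon,\delta)$-certificate, including adaptive ones, has
\begin{equation}
\epsilon\ge r(3\delta)/\sqrt{8K},
\end{equation}
and a linear protocol attains $\epsilon\le Cr(3\delta)/\sqrt K$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hidden} with $\hat\rho=\sigma$, together with Eq.~\eqref{eq:necessary}, gives a design with $\Pr(\|G_\pi\|>\epsilon\sqrt{K'})\le2\delta+2\beta$. Therefore
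\begin{equation}\label{eq:general}
\epsilon\sqrt{K'}\ge r(2\delta+2\beta).
\end{equation}
Take $\eta=1/2$ and $\beta=\delta/2$. Then $K'=6K+2\kappa\le8K$.

For the upper bound, choose $\pi$ with $r_\pi(3\delta)\le2r(3\delta)$ and use the design $\pi'=(\pi+\pi_0)/2$. Since $J_{\pi'}\ge J_{\pi_0}/2$, we have $v_{\pi'}\le2v$. Since $J_{\pi'}\ge J_\pi/2$, (F3) gives $r_{\pi'}\le\sqrt2\,r_\pi$. Now apply Theorem~\ref{thm:linear}(a).
\end{proof}

\begin{theorem}[Sharp constants]\label{thm:sharp}
Fix the target, the settings, the observables and $0<\delta<1/2$. Let $K\to\infty$ and $N/K\to\infty$.

(a) For each design $\pi$, linear protocols give $(\epsilon,\delta)$-certificates with $\limsup\sqrt K\epsilon\le2r_\pi(\delta)$.

(b) Certificates that apply arbitrary decision rules to fixed-design experiments with design $\pi$ and $\bar K/K\to1$ have $\liminf\sqrt K\epsilon\ge2r_\pi(2\delta)$.

(c) All certificates have $\liminf\sqrt K\epsilon\ge r(2\delta)$.
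\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:linear}(b), with $R$ decreasing to $r_\pi(\delta)$.

For (b), use Theorem~\ref{thm:mirror} with $\eta\to0$ slowly. Since $|S_U|/(qN)\to1$ in probability, $\sqrt K(\bar\rho_U-\sigma-2\hat\theta)\to0$ in probability. The record has the honest law, so $\sqrt K\hat\theta$ converges in law to $G_\pi$. If $\sqrt K\epsilon\to R$ along a subsequence, Eq.~\eqref{eq:necessary} gives $\Pr(2\|G_\pi\|\le R)\ge1-2\delta$. This means $R\ge2r_\pi(2\delta)$.

For (c), let $K\to\infty$ in Eq.~\eqref{eq:general}. Then let $\eta,\beta\to0$, using the continuity of $r$.
\end{proof}

The number of tests scales as $\epsilon^{-2}$. By Eq.~\eqref{eq:ratio}, in the limit of Theorem~\ref{thm:sharp} and for small $\delta$, changing the decision rule saves at most a factor $1+O(1/\ln(1/\delta))$ in tests. Adapting the testing probability and the settings saves at most a factor $4+O(1/\ln(1/\delta))$ over the best linear protocol. The implied constants are independent of the dimension, the target, the settings and the observables.

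\section{Pauli measurement protocols}\label{sec:pauli}

In this section the system consists of $m$ qubits and $\sigma=\id/d$, with $d=2^m$. We describe $\theta$ by its coefficients $\tr(P\theta)$, where $P$ ranges over nonidentity Pauli strings.

\subsection{Local Pauli bases}

Suppose that a setting chooses $X$, $Y$ or $Z$ on each qubit. Then $J_b$ is diagonal, with entry $1$ on the strings that $b$ measures and $0$ on the others. Any projection onto a set of Pauli strings satisfies the second condition in Eq.~\eqref{eq:Pi}.

If all observables are sums of strings of weight at most $k$, we may keep only those strings. The uniform design then has $v=\sum_{w=1}^k\binom mw9^w$. For fixed $k$ and $\delta$, Theorem~\ref{thm:main} therefore applies from $K=O(m^{k+1})$ on, a threshold polynomial in the number of qubits.

For the trace norm we keep all strings, and $v=10^m-1$. Let $j_P$ be the diagonal entries of $J_\pi$, and put $S=\sum_P1/j_P$. The entries of weight $w$ sum to $\binom mw$, and there are $\binom mw3^w$ of them. Cauchy--Schwarz gives $S\ge10^m-1$, with equality for the uniform design.

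The matrix $B=dG_\pi$ satisfies $\E\tr B^2=dS$ and $\E\tr B^4\le3dS^2$. H\"older's inequality gives $\sqrt{S/3}\le\E\|G_\pi\|_1\le\sqrt S$. By Theorem~\ref{thm:main}, the optimal error at $\delta=1/10$ is
\begin{equation}
\epsilon=\Theta\big(\sqrt{10^m/K}\big)\quad\text{for }K\ge Cm10^m,
\end{equation}
even with adaptive bases. For independent copies, $\mathrm{poly}(m)\,4^m/\epsilon^2$ Pauli measurements suffice~\cite{yu}.

\subsection{The factor of four is best possible}

Now let each setting measure one of the $L=4^m-1$ strings $P_b$, with outcome $\pm1$, and take $\|\theta\|=\max_b|\tr(P_b\theta)|$.

\begin{theorem}[Gain from adaptivity]
Fix $0<\delta<1/2$. Take first the limit of Theorem~\ref{thm:sharp}, and then $L\to\infty$. The optimal value of $\sqrt K\epsilon$ is $(2+o(1))\sqrt{2L\ln L}$ for fixed designs, and $(1+o(1))\sqrt{2L\ln L}$ for adaptive protocols.
\end{theorem}

\begin{proof}
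The coefficients of $G_\pi$ are independent, with variances $1/\pi_b$. For any $\eta>0$, at least $\eta L/(1+\eta)$ of them have variance at least $L/(1+\eta)$. For the uniform design all variances equal $L$. Hence $r(\delta)$ and $r(2\delta)$ both equal $(1+o(1))\sqrt{2L\ln L}$. Theorem~\ref{thm:sharp} gives every claim except the adaptive upper bound.

For that bound, put $\Lambda=(\ln L)^{1/4}$, $\bar K=K/(1+2\Lambda^{-1/2})$ and $s=\sqrt{L/\bar K}$. In round $t$, measure $P_b$ with probability $p_{b,t}$, and do not test with the remaining probability $q_t$. Initially $p_{b,t}=\bar K/(LN)$. Keep the running estimates
\begin{equation}
Y_b(t)=\frac1N\sum_{u\le t}\frac{q_u}{p_{b,u}}\,y_u\,1\{b_u=b\}.
\end{equation}
When $|Y_b|$ first reaches $\Lambda s$, multiply $p_{b,t}$ by $\Lambda$ for the rest of the run. Accept if at most $K$ tests are called for and
\begin{equation}
\max_b|Y_b(N)|\le h:=2s\big[\Lambda+\sqrt{\ln(4L/\delta)/\Lambda}\,\big].
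\end{equation}
Note that $h=o(s\sqrt{\ln L})$ as $L\to\infty$.

Under the honest source, $Y_b$ is a martingale with variance at most $s^2$. By Kolmogorov's inequality, its rate is raised with probability at most $\Lambda^{-2}$. The expected number of extra tests is thus at most $\bar K/\Lambda$. By Markov's inequality and concentration of the baseline count, the budget is respected with probability $1-o(1)$.

After a rate is raised, the rest of $Y_b$ has predictable variance at most $s^2/\Lambda$. All increments are $O(L/K)$, which is $o(s)$ as $K\to\infty$. Freedman's inequality~\cite{freedman} and a union bound show that $\max_b|Y_b(N)|\le h$ except with probability $\delta/2$. The honest source is therefore accepted with probability at least $1-\delta$.

For an arbitrary source, $Y_b(N)-N^{-1}\sum_{t\in S_U}\tr(P_b\rho_t)$ is the final value of a martingale. Its increments are $O(L/K)$, and its predictable variance is at most $s^2+1/N=(1+o(1))s^2$. By Freedman's inequality, except with probability $\delta$, all $L$ of these differences have magnitude at most $(1+o(1))s\sqrt{2\ln(2L/\delta)}$. On acceptance $|S_U|/N\to1$, so $\|\bar\rho_U-\sigma\|$ is at most this quantity plus $(1+o(1))h$. This is $(1+o(1))\sqrt{2L\ln L/K}$.
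\end{proof}

The adaptive protocol keeps the honest estimates close to zero by remeasuring the few that stray. It cannot reduce the noise that the source hides, and that noise accounts for the remaining half of the radius.

\section{Conclusions}\label{sec:end}

For full-rank targets and single-copy measurements from a finite list, we have determined the optimal high-precision cost of certification against history-dependent sources. It is set by the Gaussian noise of the linear estimator, measured in the seminorm of the observables. In the limit of many, sparse tests and small failure probability, the approach of Ref.~\cite{nz}, used with the optimal dual frame, cannot be improved by processing the same data differently. Adaptive measurement can save a factor of four and no more.

The results have three limits. We do not prove optimality below the threshold $K\sim v\ln(d/\delta)$, or for rank-deficient targets. In those regimes positivity restricts the source, and biased estimators may help. The lower bounds use the source's access to past settings and outcomes, so they do not cover experiments that keep these secret. Finally, we have not treated collective measurements on stored test systems, where the source has no outcomes to react to.

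\end{document}
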